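# Linear-Quadratic Mean Field Control with Indefinite Weights: Optimality and the Hamiltonian Matrix at All Larger Discount Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a necessary and sufficient condition for the decentralized strategies of infinite horizon linear quadratic (LQ) mean field control to be asymptotically socially optimal. The state weight may be indefinite, and no growth condition is imposed on the competing controls. Two Hamiltonian matrices must have no imaginary eigenvalues at the given discount rate and at every larger one. We also determine exactly when the optimal cost is finite, assuming only stabilizability and a positive definite control weight. This second criterion holds for every such discounted LQ problem with additive noise, and it settles the stochastic form of the well-posedness question for free-endpoint indefinite LQ control. The method extends to mean field games.

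## I. Introduction

Mean field methods reduce a decision problem with many weakly coupled agents to a few low dimensional equations, from which each agent computes a strategy that uses only its own state. They were developed for noncooperative games [2], [3] and then for social optimization, where the agents minimize the sum of their costs [4]. Later work on LQ social optimization treats finite horizon optimality gaps [5], indefinite weights with multiplicative noise [6], and finite populations [7].

We study the model of Chen and Huang [1]. The states $x_i\in\mathbb R^n$ satisfy
$$dx_i=(Ax_i+Bu_i)dt+D\,dW_i,\qquad 1\le i\le N,\quad N\ge2. \tag{1}$$
The $W_i$ are independent standard Brownian motions, and $D=0$ is allowed. The initial states are i.i.d., independent of the noises, with mean $x_0$ and covariance $\Sigma_0$.

A control is *admissible* if it is progressively measurable for the filtration of all initial states and noises, and $E\int_0^T|u|^2dt<\infty$ for each finite $T$. It is *decentralized* if $u_i$ depends only on $x_i(0)$ and $W_i$. With $x^{(N)}=N^{-1}\sum_ix_i$, $|x|_Q^2=x^\top Qx$ and $\rho>0$, set
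$$j_i(T)=E\int_0^Te^{-\rho t}\big[\,|x_i-\Gamma x^{(N)}-\eta|_Q^2+|u_i|_R^2\,\big]dt,$$
$$J_i=\limsup_{T\to\infty}j_i(T),\qquad J^{(N)}_{\rm soc}=\limsup_{T\to\infty}\sum_ij_i(T). \tag{2}$$
Every control that we construct has a true limit in (2), possibly $-\infty$. The results are therefore unchanged if one admits only controls for which the limit exists. The matrix $Q$ is symmetric, and we assume throughout:

**(SA)** $R>0$ and $(A-\frac\rho2I,B)$ is stabilizable.

Put $M=BR^{-1}B^\top$, $\hat Q=(I-\Gamma)^\top Q(I-\Gamma)$ and $\eta_\Gamma=(I-\Gamma)^\top Q\eta$. For a symmetric weight $S$ and a discount rate $r$, define
$$H_r(S)=\begin{bmatrix}A-\frac r2I&-M\\-S&-A^\top+\frac r2I\end{bmatrix}.$$
We call a matrix *hyperbolic* if it has no eigenvalue on the imaginary axis.

Let $\Pi$ be the stabilizing Riccati solution associated with $H_\rho(Q)$. The social certainty equivalence (SCE) equations and strategies of [4] are
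$$\dot{\bar x}=(A-M\Pi)\bar x-Ms,\qquad \bar x(0)=x_0, \tag{3}$$
$$\dot s=(Q-\hat Q)\bar x+(\rho I-A^\top+\Pi M)s+\eta_\Gamma, \tag{4}$$
$$\hat u_i=-R^{-1}B^\top(\Pi x_i+s). \tag{5}$$
Chen and Huang [1] proved that (3)–(4) has a unique solution of exponential order less than $\rho/2$ when $H_\rho(Q)$ and $H_\rho(\hat Q)$ are hyperbolic. (Their matrix $H$ is similar to $H_\rho(\hat Q)$ through the variable $\Pi\bar x+s$.) Their theorem allows $Q$ to be indefinite.

The reason for solving (3)–(4) is to make the loss
$$\Delta_N=J^{(N)}_{\rm soc}(\hat u)-\inf_uJ^{(N)}_{\rm soc}(u)$$
of order $o(N)$. Whether this happens under the hypotheses of [1] is not decided there.

The difficulty is the terminal term left by completing the square. With positive definite weights, a finite cost forces that term to vanish. With indefinite weights it does not. The usual remedy is to admit only stabilizing controls [8], [9], [10].

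Without that restriction one has a *free-endpoint* problem. Trentelman [12] solved the deterministic controllable case when the Riccati equation has a negative semidefinite solution. Vukosavljev, Schoellig and Broucke [13] extended this to stabilizable systems, with the Riccati inequality in place of the equation. These hypotheses are only sufficient, and [13] lists an exact condition for a finite optimal cost as an open problem.

### A. Our Approach and Contributions

We vary the discount rate while keeping the cost fixed. This gives three results.

1. Under the hypotheses of [1], $\Delta_N=o(N)$ for all $\eta$ and all initial distributions if and only if $H_r(Q)$ and $H_r(\hat Q)$ are hyperbolic for **every** $r\ge\rho$ (Theorem 7). The condition fails in both numerical social optimization examples of [1]. In one the loss is at least $3N$, and in the other it is infinite.
2. Under (SA) alone, an explicit algebraic condition is necessary and sufficient for a discounted stochastic LQ problem to have finite optimal cost from every initial state (Theorem 10). It is also exact for the social problem and for two or more copies of a deterministic system (Corollary 11). For a single deterministic system it is sufficient and strictly weaker than the hypotheses of [12], [13], but it is not necessary.
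3. The same test on $H_r(Q)$ makes the mean field game strategies an $O(1/N)$-Nash equilibrium against deviations of arbitrary growth (Theorem 12).

Hyperbolicity at all larger rates is a strict form of Willems' frequency inequality on a right half-plane. Willems [10] proposed that inequality as a test for a negative semidefinite Riccati solution, and later showed that it is insufficient for this purpose [11]. A correct test uses Pick matrices [14]. Our results identify the control problem that the half-plane inequality does decide.

The main step is Lemma 5, which shows that bounded partial costs force square integrability. Its proof uses truncated exponential weights, as in Agmon's decay estimates [17], and a continuation argument in the spirit of [18]. For necessity, a random phase turns a complex exponential trajectory into a real one with the same expected cost.

Section II treats social optimization and Section III treats games. Section IV contains examples, and Section V concludes.

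## II. Solution of the Social Optimization Problem

### A. Preliminaries on Algebraic Riccati Equations

Consider a general problem (P) that satisfies (SA):
$$dx=(Ax+Bu)dt+D\,dW,\qquad j(T)=E\int_0^Te^{-\rho t}\ell(z)dt,\qquad J(u)=\limsup_{T\to\infty}j(T).$$
Here $z=(x,u)$ and $\ell(z)=\ell_S(z)=x^*Sx+u^*Ru$, with $S$ real symmetric. The star denotes the conjugate transpose, so $\ell$ is also defined on complex vectors. The filtration is any one for which $W$ is a Brownian motion, and $x(0)$ is square integrable.

Write $\|z\|_r^2=E\int_0^\infty e^{-rt}|z|^2dt$. Let $\mathcal R$ be the reachable subspace of $(A,B)$. We use the same symbol for a subspace and its complexification.

For $r\ge\rho$, a symmetric solution of
$$rP=A^\top P+PA-PMP+S \tag{6}$$
is *stabilizing* (*almost stabilizing*) if the spectrum of $A-MP-\frac r2I$ lies in the open (closed) left half-plane. We use two classical facts that hold under (SA) [15, Chs. 7 and 9], [16, Ch. 13]:

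- If $H_r(S)$ is hyperbolic, (6) has a stabilizing solution.
- Equation (6) has at most one almost stabilizing solution.

For any symmetric solution $P$ of (6), put $V(x)=E\,x^\top Px+r^{-1}\operatorname{tr}(D^\top PD)$. Itô's formula gives
$$E\int_0^Te^{-rt}\ell(z)dt=V(x(0))-e^{-rT}V(x(T))+E\int_0^Te^{-rt}|u+R^{-1}B^\top Px|_R^2\,dt. \tag{7}$$
If $\|z\|_r<\infty$, the middle term tends to zero along a sequence $T\to\infty$.

**Definition 1.** A *mode* is a complex triple $(\lambda,a,b)$ with $(a,b)\ne0$ and $\lambda a=Aa+Bb$. It is *hidden* for $S$ if $b=0$ and $a^*S$ vanishes on $\mathcal R$.

By (SA), every mode with $\operatorname{Re}\lambda\ge\rho/2$ has $a\in\mathcal R$. The next two lemmas are standard. We include proofs in the form needed here.

**Lemma 2.** For $r\ge\rho$ the following are equivalent.

(i) $H_r(S)$ is hyperbolic.

(ii) $\ell(a,b)>0$ for every mode with $\operatorname{Re}\lambda=r/2$.

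(iii) There are a symmetric $Y$ and $\epsilon>0$ such that, for all real $z=(x,u)$,
$$\ell(z)+2x^\top Y(Ax+Bu)-r\,x^\top Yx\ge\epsilon|z|^2. \tag{8}$$

*Proof.* If (i) holds, it still holds for the weights $(S-\epsilon I,R-\epsilon I)$ with small $\epsilon$. The corresponding Riccati solution satisfies (8), by completing the square. On a mode with $\operatorname{Re}\lambda=r/2$, the terms containing $Y$ cancel in the Hermitian extension of (8). Thus (iii) implies (ii).

Assume (ii), and let $H_r(S)(a,p)=i\omega(a,p)$ with $\omega$ real. Put $A_r=A-\frac r2I$ and $b=-R^{-1}B^\top p$. Then $A_ra+Bb=i\omega a$ and
$$a^*Sa=-[(A_r-i\omega I)a]^*p=-p^*Mp=-b^*Rb .$$
So $(a,b)=0$. Hence $B^\top p=0$ and $A_r^\top p=-i\omega p$, and (SA) gives $p=0$. ∎

**Lemma 3.** Let $r_k\ge\rho$, $r_k\to\rho$ and $S_k\to S$. Suppose (6) with data $(r_k,S_k)$ has a stabilizing solution $P_k$. Then $P_k$ converges to an almost stabilizing solution for $(\rho,S)$.

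*Proof.* Let $\mathcal V$ be a subsequential limit of the graph subspaces of the $P_k$. It is Lagrangian and invariant under $H_\rho(S)$, with spectrum in the closed left half-plane.

If $(0,p)\in\mathcal V$, then $(-Mp,-A_\rho^\top p)\in\mathcal V$, and the Lagrangian property gives $p^\top Mp=0$. Such vectors $p$ therefore form an $A_\rho^\top$-invariant subspace of $\ker B^\top$, with spectrum in the closed right half-plane. By (SA) this subspace is zero.

Thus $\mathcal V$ is the graph of an almost stabilizing solution. Uniqueness gives convergence of the whole sequence. ∎

**Definition 4.** The weight $S$ satisfies **(H1)** if $H_r(S)$ is hyperbolic for every $r\ge\rho$.

By Lemma 2, (H1) says that $\ell$ is positive on every mode with $\operatorname{Re}\lambda\ge\rho/2$.

### B. The Transformation

Let $O$ be an orthogonal $N\times N$ matrix with first row $N^{-1/2}(1,\dots,1)$. Set $y_l=\sum_iO_{li}x_i$ and $v_l=\sum_iO_{li}u_i$. These pairs again satisfy (1) with independent Brownian motions. The social running cost becomes
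$$|(I-\Gamma)y_1-\sqrt N\eta|_Q^2+|v_1|_R^2+\sum_{l=2}^N\ell_Q(y_l,v_l). \tag{9}$$
Adjoin the constant coordinate $\sqrt N$ to $y_1$. The social problem is then an instance of (P). It is the direct sum of $N-1$ copies of $(A,B,Q)$ and one copy of
$$\left(\begin{bmatrix}A&0\\0&0\end{bmatrix},\ \begin{bmatrix}B\\0\end{bmatrix},\ [\,I-\Gamma,\,-\eta\,]^\top Q\,[\,I-\Gamma,\,-\eta\,]\right). \tag{10}$$

A mode of (10) with $\operatorname{Re}\lambda\ge\rho/2$ has last coordinate zero, so it is a mode of $(A,B)$ weighted by $\hat Q$. Hence the whole system satisfies (H1) exactly when $Q$ and $\hat Q$ do. Since the upper limit in (2) is not additive, lower bounds will always be proved for the whole system.

### C. Growth of Trajectories

**Lemma 5.** Let $r_0\ge\rho$, and suppose $H_r(S)$ is hyperbolic for all $r\ge r_0$. There is $\epsilon_0>0$, depending only on $(A,B,S,R,r_0)$, such that every admissible pair with
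$$\sup_TE\int_0^Te^{-\rho t}\big[\ell(z)-\epsilon_0|z|^2\big]dt<\infty$$
satisfies $\|z\|_{r_0}<\infty$. In particular, $J(u)<+\infty$ implies $\|z\|_{r_0}<\infty$.

*Proof.* Consider modes with $\operatorname{Re}\lambda\ge r_0/2$ and $|a|^2+|b|^2=1$. On them $\ell>0$, and $a\to0$ as $|\lambda|\to\infty$. By compactness and $R>0$, $\ell$ has a positive lower bound on these modes.

By Lemma 2, the hypothesis therefore persists for $(S-\epsilon_0I,R-\epsilon_0I)$ with small $\epsilon_0$. After this replacement, it suffices to prove the conclusion when $K=\sup_Tj(T)<\infty$.

*Step 1: the growth is at most exponential.* Put $f=e^{-\rho t}E|x|^2$ and $g=e^{-\rho t}E|u|^2$. The bound $j\le K$ with $R>0$, and Itô's formula, give respectively
$$\int_0^Tg\le C+C\int_0^Tf,\qquad f(T)\le C+C\int_0^T(f+g).$$
By Gronwall's inequality, $\|z\|_r<\infty$ for large $r$. Define
$$r_*=\inf\{r\ge r_0:\|z\|_r<\infty\}.$$

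*Step 2: the exponent can be lowered.* Take $Y$ and $\epsilon$ from (8) at $r=r_*$. For some $\delta>0$, the same $Y$ satisfies (8) with $\epsilon/2$ whenever $|r-r_*|\le\delta$.

Put $\alpha=\max(r_0,r_*-\delta)$. For $\tau>0$, let $r(t)=\alpha$ on $[0,\tau]$ and $r(t)=r_*+\delta$ afterwards. Set $\phi(t)=\exp(-\int_0^tr)$. Itô's formula and (8) give
$$\frac\epsilon2E\int_0^T\phi|z|^2dt\le E\int_0^T\phi\,\ell(z)dt+\phi(T)E\,x(T)^\top Yx(T)+C, \tag{11}$$
with $C$ independent of $\tau$ and $T$.

The function $\psi=e^{\rho t}\phi$ is positive and nonincreasing, and $\psi(0)=1$. Therefore
$$E\int_0^T\phi\,\ell(z)dt=\psi(T)j(T)-\int_0^T\psi'j\,dt\le K .$$
Since $\|z\|_{r_*+\delta}<\infty$, the terminal term in (11) tends to zero along a sequence. Hence
$$E\int_0^\tau e^{-\alpha t}|z|^2dt\le2(K+C)/\epsilon\quad\text{for every }\tau .$$
Thus $\|z\|_\alpha<\infty$. The definition of $r_*$ now forces $\alpha=r_0$. ∎

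**Lemma 6.** Suppose a mode with $\operatorname{Re}\lambda>\rho/2$ has $\ell(a,b)\le0$ and is not hidden. Then $\dot x=Ax+Bu$ has a complex trajectory $z$ with $x(0)=0$ and $\int_0^Te^{-\rho t}\ell(z)dt\to-\infty$. Moreover, $\inf J=-\infty$ in (P) for every initial state.

*Proof.* If $\ell(a,b)<0$, steer from zero onto the trajectory $e^{\lambda t}(a,b)$ in unit time. This is possible because $a\in\mathcal R$.

Suppose $\ell(a,b)=0$. The rational row vector
$$\kappa(\mu)=b^*R+a^*S(\mu I-A)^{-1}B$$
has coefficients $b^*R$ and $a^*SA^mB$, $m\ge0$, at infinity. They are not all zero, since the mode is not hidden. Choose $0<\delta<\operatorname{Re}\lambda-\rho/2$ so that $\mu=\lambda-\delta$ is not an eigenvalue of $A$ and $\kappa(\mu)\ne0$.

Take $b'$ with $\kappa(\mu)b'=-1$, and put $a'=(\mu I-A)^{-1}Bb'$. Along $e^{\lambda t}(a,b)+e^{\mu t}(a',b')$ we have
$$\ell=e^{(2\operatorname{Re}\lambda-\delta)t}\big[-2+\ell(a',b')e^{-\delta t}\big].$$
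Since $2\operatorname{Re}\lambda-\delta>\rho$, steering onto this trajectory proves the first claim.

For the second claim, let $z^0$ be generated by a linear feedback with $\|z^0\|_\rho<\infty$. It is a linear function of $x(0)$ plus a Wiener integral. Let $\zeta$ be a function of $|W(1)|$ that is uniformly distributed on the unit circle. Then $E\zeta=E\zeta^2=0$. Independence from $x(0)$ and the symmetry $W\mapsto-W$ give $E[\zeta z^0(t)]=0$.

For $t\ge1$, add $\sqrt2\operatorname{Re}(\zeta z(t-1))$ to $z^0(t)$. The result is admissible, and its expected running cost is $E\ell(z^0(t))+\ell(z(t-1))$. ∎

### D. Asymptotic Social Optimality

Suppose $H_\rho(Q)$ and $H_\rho(\hat Q)$ are hyperbolic, with stabilizing solutions $\Pi$ and $\hat\Pi$. Put
$$X=\hat\Pi-\Pi,\qquad \mathcal A=A-M\Pi-\tfrac\rho2I,\qquad g=-(\rho I-A^\top+\hat\Pi M)^{-1}\eta_\Gamma .$$
Substitution shows that the solution of (3)–(4) with the required growth is given by $s=X\bar x+g$.

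**Theorem 7.** Let $H_\rho(Q)$ and $H_\rho(\hat Q)$ be hyperbolic. The following are equivalent.

(i) Both $Q$ and $\hat Q$ satisfy (H1).

(ii) $\Delta_N=o(N)$ for every $\eta$ and every initial distribution.

When these hold, the loss does not depend on $N$:
$$\Delta_N=\operatorname{tr}\Big[\big(\Sigma_0+\rho^{-1}DD^\top\big)\int_0^\infty e^{\mathcal A^\top t}XMXe^{\mathcal At}dt\Big]. \tag{12}$$
If $Q$ or $\hat Q$ has a mode as in Lemma 6, then $\inf J^{(N)}_{\rm soc}=-\infty$ for every $N\ge2$, every $\eta$ and every initial distribution.

*Proof.* Assume (i). By Lemma 5 for the whole system, every control with $J^{(N)}_{\rm soc}(u)<+\infty$ has $\|z\|_\rho<\infty$. Complete the square with the function
$$\sum_i|x_i|_\Pi^2+N|x^{(N)}|_X^2+2Ng^\top x^{(N)}.$$
This gives
$$J^{(N)}_{\rm soc}(u)=c_N+\sum_iE\int_0^\infty e^{-\rho t}\big|u_i+R^{-1}B^\top(\Pi x_i+Xx^{(N)}+g)\big|_R^2\,dt, \tag{13}$$
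where $c_N$ does not depend on $u$. The feedback that annihilates the integrands has $\|z\|_\rho<\infty$, so $c_N$ is the infimum.

Under (5), the error $\tilde x=x^{(N)}-\bar x$ satisfies
$$d\tilde x=(A-M\Pi)\tilde x\,dt+N^{-1}D\sum_idW_i,\qquad E\,\tilde x(0)\tilde x(0)^\top=\Sigma_0/N. \tag{14}$$
By (13), $\Delta_N=NE\int_0^\infty e^{-\rho t}\tilde x^\top XMX\tilde x\,dt$, which equals (12). This proves (ii).

The last assertion of the theorem is Lemma 6 applied to the whole system.

It remains to disprove (ii) when (H1) fails for some $S\in\{Q,\hat Q\}$ through a hidden mode $(\lambda,a,0)$. Hyperbolicity at $\rho$ gives $\operatorname{Re}\lambda>\rho/2$. Let $P$ be the stabilizing solution for $S$. Since $a^*Sa=0$, equation (6) yields
$$(2\operatorname{Re}\lambda-\rho)\,a^*Pa=a^*PMPa .$$
The right side is positive, since otherwise $\lambda$ would be an eigenvalue of $A-MP$. So one of the vectors $h\in\{\operatorname{Re}a,\operatorname{Im}a\}$ has $h^\top Ph>0$. The free motion $e^{At}h$ has zero running cost.

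Take $\eta=0$, and let $x_i(0)$ equal $0$ or $2h$ with equal probabilities. Identity (13) holds whenever $\|z\|_\rho<\infty$. Hence $J^{(N)}_{\rm soc}(\hat u)\ge c_N$, and $c_N$ is the cost of using the stabilizing Riccati feedback in each block of (9).

In the blocks with weight $S$, use instead
$$v_l=-R^{-1}B^\top P\big(y_l-e^{At}y_l(0)\big).$$
The process in parentheses is centered and independent of $y_l(0)$. Each such block now costs what it would cost from the zero initial state, which saves $E|y_l(0)|_P^2$. This equals $(N+1)h^\top Ph$ for $l=1$ and $h^\top Ph$ for each $l\ge2$. In either case $\Delta_N\ge(N-1)h^\top Ph$. ∎

*Remark 1.* Loss bounds of order one are known on finite horizons [5], and (12) is a routine computation once (13) is available. The new content is that (H1) makes (13) valid for all controls of cost less than $+\infty$, and that (H1) is necessary.

### E. Finiteness of the Optimal Cost

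We now drop hyperbolicity at the rate $\rho$.

**Proposition 8.** Suppose $H_r(S)$ is hyperbolic for all $r>\rho$. Then (6) with $r=\rho$ has an almost stabilizing solution $P$, and
$$\inf J=V(x(0))=E\,x(0)^\top Px(0)+\rho^{-1}\operatorname{tr}(D^\top PD).$$

*Proof.* By Lemma 3, the stabilizing solutions $P_r$ converge to such a $P$ as $r\downarrow\rho$. Let $J(u)<+\infty$. Lemma 5 gives $\|z\|_r<\infty$ for each $r>\rho$. By (7) and Fubini's theorem,
$$E\,x(0)^\top P_rx(0)+r^{-1}\operatorname{tr}(D^\top P_rD)\le E\int_0^\infty e^{-rt}\ell\,dt=(r-\rho)\int_0^\infty e^{-(r-\rho)T}j(T)\,dT .$$
Letting $r\downarrow\rho$ gives $V(x(0))\le J(u)$.

For the reverse inequality, (6) shows that $\ell(a,b)=|R^{1/2}(b+R^{-1}B^\top Pa)|^2\ge0$ on modes with $\operatorname{Re}\lambda=\rho/2$. By Lemma 2, $H_\rho(S+\epsilon I)$ is hyperbolic for every $\epsilon>0$. Its stabilizing feedback costs no more under $S$ than under $S+\epsilon I$. By (7) and Lemma 3, the latter cost tends to $V(x(0))$ as $\epsilon\downarrow0$. ∎

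Hidden modes need separate treatment. Let $\mathcal K$ be the largest $A$-invariant subspace with spectrum in $\operatorname{Re}\lambda>\rho/2$ such that $S\mathcal K\perp\mathcal R$. By (SA), $\mathcal K\subset\mathcal R$. The triple $(A,B,S)$ induces a controllable *reduced system* on $\mathcal R/\mathcal K$. By maximality of $\mathcal K$, this system has no hidden mode with $\operatorname{Re}\lambda>\rho/2$.

**Definition 9.** The triple $(A,B,S)$ satisfies **(H2)** if both of the following hold.

(a) The Hamiltonian matrix of the reduced system is hyperbolic for every $r>\rho$.

(b) $k^\top Sa=0$ whenever $k\in\mathcal K$ and $a\in\mathbb C^n$ are generalized eigenvectors of $A$ whose eigenvalues $\lambda,\mu$ have a real sum $\lambda+\mu\ge\rho$.

**Theorem 10.** If (H2) holds, the optimal cost of (P) is finite for every initial state. If (H2) fails, it is $-\infty$ for every initial state with $E\,x(0)x(0)^\top>0$.

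*Proof of necessity.* Suppose (a) fails. Lemmas 2 and 6 give a complex trajectory of the reduced system that starts at zero and has cost $-\infty$. In the original system, the same control produces a trajectory in $\mathcal R$ with the same running cost. The random phase argument of Lemma 6 gives $\inf J=-\infty$.

Suppose (b) fails for $k$ and $a$. Then
$$(e^{At}k)^\top Se^{At}a=q(t)e^{(\lambda+\mu)t}$$
for a nonzero polynomial $q$. Rescale $k$ so that the leading coefficient of $q$ is $-1$. Put $\zeta=a^\top[E\,x(0)x(0)^\top]^{-1}x(0)$, so that $E[\zeta x(0)]=a$.

Take the feedback trajectory $z^0$ of Lemma 6. Add to it a trajectory that starts at zero and, for $t\ge1$, has zero control and state $\operatorname{Re}(\zeta e^{At}k)\in\mathcal K$.

We have $E[x^0(t)\mid x(0)]-e^{At}x(0)\in\mathcal R$ and $S\mathcal K\perp\mathcal R$. For $t\ge1$, the expected running cost therefore changes by exactly $2\operatorname{Re}q(t)\,e^{(\lambda+\mu)t}$. Since $\lambda+\mu\ge\rho$, the cost is $-\infty$.

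*Proof of sufficiency.* A stabilizing feedback has finite cost, so only a lower bound is needed.

Choose coordinates $x=(k,y,\xi)$ with $\mathcal K=\{y=0,\xi=0\}$ and $\mathcal R=\{\xi=0\}$. Then $A=(A_{ij})$ is block upper triangular, and $w=(y,\xi,u)$ satisfies a system that does not involve $k$. The running cost is
$$\ell(z)=\ell^0(w)+2k^\top S_{13}\xi .$$
The process $\xi$ is uncontrolled, and (SA) gives $\|\xi\|_{\rho-\gamma}<\infty$ for some $\gamma\in(0,\rho)$.

Every mode of the $w$-system with $\operatorname{Re}\lambda\ge\rho/2$ has $\xi=0$. By (a) and Lemma 2, the Hamiltonian matrix of this system with cost $\ell^0$ is hyperbolic for all $r>\rho$. Let $j^0$ denote the partial cost of $\ell^0$.

*Step 1: averaging the cross term.* The matrix $Z=e^{-\rho t}E[k\xi^\top]$ satisfies
$$\dot Z=A_{11}Z+ZA_{33}^\top-\rho Z+f,\qquad f=e^{-\rho t}\big(E[(A_{12}y+A_{13}\xi+B_1u)\xi^\top]+D_1D_3^\top\big).$$
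Define linear functionals $G(t)$ on matrices by $G(t)=0$ for $t<0$ and
$$G(t)Z=2\int_0^te^{-\rho\sigma}\operatorname{tr}\big(S_{13}^\top e^{A_{11}\sigma}Ze^{A_{33}^\top\sigma}\big)d\sigma,\qquad t\ge0 .$$
Variation of constants gives
$$j(T)-j^0(T)=G(T)Z(0)+\int_0^\infty G(T-t)f(t)\,dt. \tag{15}$$
By (b), on $t\ge0$ the function $G$ is a constant $G_\infty$ plus terms $t^me^{\nu t}$, where each $\nu$ is negative or nonreal.

For nonreal $\nu$, put $h=\pi/|\operatorname{Im}\nu|$ and $c=e^{h\operatorname{Re}\nu}$. The averaging map
$$\varphi(t)\mapsto\frac{c\,\varphi(t)+\varphi(t+h)}{1+c}$$
lowers the degree of the polynomial multiplying $e^{\nu t}$, and removes the term if that degree is zero. It raises no other degree. A finite composition of such maps therefore removes all nonreal exponents from $G$. Write this composition as
$$\Theta\varphi(t)=\sum_lp_l\,\varphi(t+t_l),\qquad p_l>0,\quad\sum_lp_l=1,\quad t_l\ge0 .$$
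Put $L=\max_lt_l$. Then $\Theta G$ is bounded on $\mathbb R$, vanishes for $t\le-L$, and tends to $G_\infty$ as $t\to\infty$. Applying $\Theta$ to (15) gives
$$|\Theta j(T)-\Theta j^0(T)|\le C+C\,E\int_0^{T+L}e^{-\rho t}|w||\xi|\,dt. \tag{16}$$

*Step 2: growth of $w$.* Let $w_l$ be independent processes with the laws of $\sqrt{p_l}\,e^{-\rho t_l/2}w(t_l+\cdot)$. Together they form an admissible pair for a direct sum of copies of the $w$-system, with the noise matrices scaled accordingly. For every quadratic form $F$,
$$\sum_lp_lE\int_{t_l}^{T+t_l}e^{-\rho t}F(w)\,dt=E\int_0^Te^{-\rho t}\sum_lF(w_l)\,dt. \tag{17}$$

Suppose $J(u)<+\infty$, so that $\Theta j$ is bounded above. Apply Young's inequality in (16), using $\|\xi\|_\rho<\infty$ and the fact that the shift $L$ has positive weight. For every $\epsilon>0$, the left side of (17) with $F=\ell^0-\epsilon|\cdot|^2$ is then bounded above in $T$.

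Lemma 5, applied to the direct sum, gives $\|w\|_{\rho+\gamma}<\infty$. By the Cauchy–Schwarz inequality, $f$ is integrable on $[0,\infty)$.

*Step 3: the lower bound.* Define
$$\ell^1(w)=\ell^0(w)+G_\infty\big[(A_{12}y+A_{13}\xi+B_1u)\xi^\top\big],$$
and let $j^1$ be its partial cost. Dominated convergence in the averaged form of (15) gives
$$\Theta j(T)-\Theta j^1(T)\to c_0:=G_\infty\big(Z(0)+\rho^{-1}D_1D_3^\top\big).$$
The constant $c_0$ does not depend on $u$.

Adding a linear function of $\xi$ to the control removes the term of $\ell^1$ that couples $u$ and $\xi$. Neither this substitution nor the passage from $\ell^0$ to $\ell^1$ affects modes with $\xi=0$. So Proposition 8 applies to $\ell^1$.

Let $V^1$ be the resulting value, a function of the state $\chi=(y,\xi)$. Use (17), Proposition 8 for the direct sum, and then (7):
$$\limsup_{T\to\infty}\Theta j^1(T)\ge\sum_lp_l\big[j^1(t_l)+e^{-\rho t_l}V^1(\chi(t_l))\big]\ge V^1(\chi(0)).$$
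Hence $J(u)\ge\limsup_T\Theta j(T)\ge c_0+V^1(\chi(0))$. ∎

**Corollary 11.** (i) Let $\Sigma_0>0$ and $N\ge2$. The optimal social cost is finite if and only if $(A,B,Q)$ and the triple (10) satisfy (H2).

(ii) Take $m\ge2$ uncoupled copies of $\dot x=Ax+Bu$, with deterministic controls and the sum of the running costs $\ell_S$. The optimal cost is finite for every initial state if and only if (H2) holds.

*Proof.* A direct sum satisfies (H2) exactly when each summand does. With Section II-B, Theorem 10 gives (i) and sufficiency in (ii).

If (H2) fails, there is a complex deterministic trajectory of cost $-\infty$. For (a), it was constructed above. For (b), add the free motion $e^{At}\bar k$ to a stabilized trajectory that starts at $a$, with $k$ rescaled as above. Assign the real and imaginary parts of the trajectory to two copies, and keep the other copies at zero. ∎

*Remark 2.* If $(A,B)$ is controllable, then $S\mathcal K=0$. Condition (b) is then automatic, and (P) is equivalent to its reduced problem. So the value is either $-\infty$ for every initial state, or it is given by Proposition 8 for the reduced system.

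*Remark 3.* Condition (H1) says that the real polynomial $\det(i\omega I-H_r(S))$ in the two variables $(r,\omega)$ has no zero with $r\ge\rho$. Both (H1) and (H2) can be decided by real quantifier elimination. The undiscounted deterministic setting of [12], [13] is obtained by replacing $A$ with $A+\frac\rho2I$.

## III. Extension to Mean Field Games

Suppose agent $i$ minimizes $J_i$. The game strategies again have the form (5), with (4) replaced by
$$\dot s=Q\Gamma\bar x+(\rho I-A^\top+\Pi M)s+Q\eta. \tag{18}$$
A sufficient condition for solving (3) and (18) is given in [1, Theorem 8].

**Theorem 12.** Let $H_\rho(Q)$ be hyperbolic, and let (3) and (18) have a solution with $\|(\bar x,s)\|_\rho<\infty$.

(i) If $Q$ satisfies (H1), there is a constant $C$ such that, for all large $N$, no admissible unilateral deviation from (5) lowers $J_i$ by more than $C/N$.

(ii) If $\ell_Q<0$ on some mode with $\operatorname{Re}\lambda>\rho/2$, then for all large $N$ each agent has a decentralized deviation with $J_i=-\infty$.

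*Proof.* Hats denote the trajectories under (5). A deviation changes $(\hat x_i,\hat u_i)$ by $w=(y,v)$, where $\dot y=Ay+Bv$ and $y(0)=0$. The other states are unchanged. With $L_N=I-\Gamma/N$, the running cost of agent $i$ changes by
$$|L_Ny|_Q^2+|v|_R^2+2\big[(\hat x_i-\Gamma\hat x^{(N)}-\eta)^\top QL_Ny+\hat u_i^\top Rv\big]. \tag{19}$$

For (i), take $\epsilon_0$ from Lemma 5. For large $N$, (19) is at least $\ell_Q(w)-\epsilon_0|w|^2$ minus a term with finite discounted expectation. So $J_i<+\infty$ implies $\|w\|_\rho<\infty$. By (8), the quadratic part of (19) then contributes at least $c\|w\|_\rho^2$, with $c>0$ independent of large $N$.

The process $p=\Pi\hat x_i+s$ has drift $(\rho I-A^\top)p-Q(\hat x_i-\Gamma\bar x-\eta)$. Itô's formula for $e^{-\rho t}p^\top y$ gives
$$E\int_0^\infty e^{-\rho t}\big[(\hat x_i-\Gamma\bar x-\eta)^\top Qy+\hat u_i^\top Rv\big]dt=0 .$$
Equation (14) still holds, so $\|\hat x^{(N)}-\bar x\|_\rho=O(N^{-1/2})$. The change in cost is therefore at least
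$$c\|w\|_\rho^2-C'N^{-1/2}\|w\|_\rho\ge-C/N .$$

For (ii), the mode remains negative for the weight $L_N^\top QL_N$ when $N$ is large. Use the perturbation of Lemma 6, with the phase taken from $|W_i(1)|$. The linear part of (19) has mean zero, and the discounted expectation of the quadratic part diverges to $-\infty$. ∎

## IV. Examples

### A. The Social Optimization Examples of Chen and Huang

The first two examples do not contradict the theorems of [1], which concern solvability of the equations. They show that solvability does not imply optimality.

**Example 1.** Example 4 of [1] has $A=Q=2$ and $B=R=\Gamma=\eta=\rho=x_0=1$. Then $\hat Q=0$, $\eta_\Gamma=0$ and $\hat\Pi=3$. The mode $(2,1,0)$ is hidden for $\hat Q$, and $H_4(\hat Q)$ is singular.

The SCE strategies spend control effort to stabilize a mean that does not enter the state cost. The proof of Theorem 7 gives $\Delta_N\ge3N$, although $Q>0$.

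**Example 2.** Example 5 of [1] has $\rho=R=1$ and
$$A=\begin{bmatrix}1&-1\\0&2\end{bmatrix},\qquad B=\begin{bmatrix}1\\1\end{bmatrix},\qquad Q=\begin{bmatrix}1&0\\0&-\frac12\end{bmatrix}.$$
The triple $\lambda=5/2$, $a=(-2,6)^\top$, $b=3$ is a mode, and $\ell_Q(a,b)=4-18+9=-5$. The SCE equations are uniquely solvable, but the optimal social cost is $-\infty$ for every $N\ge2$.

### B. Comparison with the Known Sufficient Condition

**Example 3.** Let $R=1$, $\Gamma=\gamma I$ with $0\le\gamma<1$, and
$$A=\frac\rho2I+\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad Q=\begin{bmatrix}1&0\\0&-q\end{bmatrix}.$$
With $\mu=\lambda-\rho/2$, the modes are multiples of $a=(1,\mu)^\top$, $b=\mu^2$, for which
$$\ell_Q=1-q|\mu|^2+|\mu|^4,\qquad \ell_{\hat Q}\ge(1-\gamma)^2\ell_Q .$$
So the SCE strategies are asymptotically optimal for $q<2$. For $q\ge2$, Lemma 6 with $\mu=1$ shows that the optimal cost is $-\infty$. The case $q=2$ shows that a nonstrict frequency inequality is not enough.

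For $1<q<2$, the only symmetric solutions of (6) with $(r,S)=(\rho,Q)$ are
$$\begin{bmatrix}c&1\\1&c\end{bmatrix},\qquad c=\pm\sqrt{2-q}.$$
Both are indefinite. The hypotheses of [12] and [13], which coincide for controllable systems, thus fail on an interval where Proposition 8 gives the optimal cost.

### C. An Infinite Gap between Centralized and Decentralized Control

**Example 4.** Let $\epsilon=1/10$, $B=(1,0)^\top$, $\eta=0$, and let $R\ge1$ be large. Put
$$A_0=\begin{bmatrix}1&-1\\1&1\end{bmatrix},\qquad G_\pm=\begin{bmatrix}\epsilon&0\\0&\pm1\end{bmatrix},$$
$$A=A_0+\frac\rho2I-\frac\epsilon RBB^\top,\qquad S_\pm=A_0^\top G_\pm+G_\pm A_0-\frac{\epsilon^2}RBB^\top .$$
Then $-G_\pm$ solves (6) for $(\rho,S_\pm)$, and $A+MG_\pm-\frac\rho2I=A_0$. Hence $H_\rho(S_\pm)$ is hyperbolic.

Set $Q=S_++\epsilon I$. By Lemma 2, $H_\rho(Q)$ is hyperbolic. Both $Q$ and $S_-$ have negative determinant, so we can choose $\Gamma$ with $\hat Q=S_-$. All hypotheses of [1, Theorem 5] hold.

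The mode $\lambda=\frac\rho2+1+i$, $a=(1,-i)^\top$, $b=\epsilon/R$ has $\ell_{\hat Q}=2(\epsilon-1)<0$. Thus the centralized infimum is $-\infty$. We show that the decentralized infimum is finite for large $N$.

Under a decentralized control the pairs $z_i=(x_i,u_i)$ are independent. With $\bar z=N^{-1}\sum_iEz_i$ and $Q_N=Q+(\hat Q-Q)/N$, the expected running cost is
$$N\ell_{S_-}(\bar z)+\sum_i\ell_Q(Ez_i-\bar z)+\sum_iE\,\ell_{Q_N}(z_i-Ez_i).$$
For large $N$, both $Q$ and $Q_N$ dominate $S_+$. By (7) with $P=-G_+<0$, the partial costs of the two sums are bounded below, uniformly in $T$ and in the control.

It remains to bound the deterministic term. Write $e^{-\rho t/2}\bar z=(y,\,v+\epsilon B^\top y/R)$. Then $\dot y=A_0y+Bv$, and the partial cost of $\ell_{S_-}(\bar z)$ is
$$|y(T)|_{G_-}^2+R\int_0^Tv^2dt-|x_0|^2_{G_-}.$$
If $J^{(N)}_{\rm soc}<+\infty$, the sum of the first two terms is at most some $K>0$ for all $T$.

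Let $T\ge\pi$ and $|y(T)|^2\ge K$. Then $R\int_0^Tv^2dt\le2|y(T)|^2$, so
$$|y(T-\sigma)-e^{-A_0\sigma}y(T)|\le R^{-1/2}|y(T)|,\qquad0\le\sigma\le\pi .$$
Choose $\sigma$ so that $e^{-A_0\sigma}y(T)$ lies on the first coordinate axis. This gives
$$K\ge|y(T-\sigma)|_{G_-}^2\ge\big(\epsilon e^{-2\pi}-3R^{-1/2}\big)|y(T)|^2 .$$
For large $R$ the coefficient is positive. Hence $y$ is bounded and $v\in L^2$. It follows that $y(t)=-\int_t^\infty e^{A_0(t-\sigma)}Bv(\sigma)\,d\sigma\to0$. The partial cost therefore converges to a limit that is at least $-|x_0|_{G_-}^2$, which proves the claim.

A shared random phase thus lowers the social cost by an infinite amount. The same calculation shows that Corollary 11(ii) is false for $m=1$.

## V. Conclusion

Hyperbolicity at the given discount rate makes the SCE equations solvable. Their strategies are asymptotically optimal exactly when hyperbolicity persists at all larger rates. After hidden modes are factored out, the same test and one nonresonance condition decide whether a discounted LQ problem with additive noise has finite optimal cost. The necessity of these conditions uses randomization or a second copy of the system. We have not given an exact criterion for a single deterministic system, and we have not treated multiplicative noise.
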